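# SAFE: Snapshot-Anchored Federated Learning Attains the Optimal Rate under Arbitrary Client Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) trains a model on clients whose availability the server cannot control. The FAST mechanism of Li et al. (2025) permits *arbitrary client participation (ACP)* and enforces uniform sampling, called a snapshot, in a fraction $q$ of the rounds. Its non-convex guarantee needs a trajectory-dependent condition on $q$, and we show that it fails as stated. We propose Snapshot-Anchored FEderated learning (SAFE), which converges for every $q$ under the same assumptions and does not track clients. For unrestricted ACP, we prove that its finite-time rate is minimax optimal in every term, up to absolute constants. We also determine how often snapshots are needed. Suppose that participation is within total variation $\beta$ of uniform and that the curvatures of the $L$-smooth client losses differ from that of their average by at most $\delta$. Then the ideal rate $\mathcal O(1/\sqrt{mKR})$ is attainable for all population sizes if and only if $q\gtrsim\beta\delta/L$. For a fixed population whose clients can be tracked, the threshold is $\beta^2\delta/L$.

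## 1 Introduction

In FL, a server and many clients minimize a common objective while the data remain on the clients (McMahan et al., 2017). If $m$ uniformly sampled clients each compute $K$ stochastic gradients in each of $R$ rounds, the squared gradient norm can be reduced at the rate $\mathcal O(1/\sqrt{mKR})$ (Karimireddy et al., 2020). Uniform sampling is costly to enforce. Yet if participation is left entirely free, some clients may never appear, and a constant error remains.

Li et al. (2025) proposed a compromise, FAST, which runs FedAvg and enforces uniform sampling once every $I=1/q$ rounds. Their Theorem 1 asserts the ideal rate whenever $q$ exceeds an expression involving the gradients generated during training. This condition cannot be checked in advance, and Sec. 3.2 shows that it is also insufficient. The following question therefore remains:

> **(Q1)**: What is the best convergence rate at a given snapshot frequency, and how rare can snapshots be before the ideal rate is lost?

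Our contributions are as follows:

- We give a two-client example in which every hypothesis of the FAST theorem holds and its conclusion is false (Proposition 1).
- We introduce SAFE, which converges for every snapshot frequency, even when an adaptive adversary chooses the participants. The gradient dissimilarity $\sigma_G$ does not enter its leading term (Theorem 1).
- For unrestricted ACP and large populations, we prove a matching lower bound against all randomized algorithms, with no logarithmic gap (Theorem 2).
- We find the critical frequency for every degree of participation skew. It is linear in the skew for large populations and quadratic for a fixed, tracked population (Theorem 3).

Table 1: Leading term for non-convex functions with equal cohort sizes, as a multiple of $\sqrt{L\Delta\sigma^2/(mKR)}$.

| Algorithm | Condition on $q$ | Client Tracking | Factor |
|---|---|---|---|
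| FAST (Li et al., 2025) | Trajectory-dependent | ✗ | Claimed $1$ (see Sec. 3.2) |
| Minibatch SGD, snapshots only | None | ✗ | $\sqrt{(1+K\sigma_G^2/\sigma^2)/q}$ |
| SCAFFOLD, snapshots only | None | ✓ | $\sqrt{1/q}$ |
| SAFE (optimal for large populations) | None | ✗ | $\sqrt{1+\beta\delta/(qL)}$ |
| SAFE with visit counts (optimal for a fixed population) | None | ✓ | $\sqrt{1+\beta^2\delta/(qL)}$ |

## 2 Related Work

**Uniform Client Participation.** SCAFFOLD (Karimireddy et al., 2020) removes $\sigma_G$ from the leading term by keeping a state for each client. MimeMVR (Karimireddy et al., 2021) and CE-LSGD (Patel et al., 2022) use Hessian similarity and variance reduction without such states, but they assume smoothness of the stochastic gradients. Jiang et al. (2025) assign costs to different selection rules with exact gradients. In their model, an "arbitrary" cohort is chosen by the server.

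**Biased Participation and Auxiliary Information.** Methods for irregular availability rely on every client appearing from time to time (Gu et al., 2021; Wang & Ji, 2022; Ying et al., 2025). The work closest to our upper bound is Chayti & Karimireddy (2024). They correct the gradients of a helper function with occasional target gradients, and the ratio $\delta/L$ already appears in their rate. Applied to snapshots, their momentum method keeps $\sigma_G$ in the leading term, while their variance-reduced method needs Lipschitz stochastic gradients.

**Lower Bounds.** Our hard functions build on the chains and radial map of Carmon et al. (2020) and the localized noise of Arjevani et al. (2023). Peng et al. (2026) spread a weak signal over the components of a finite sum and unlock it through smooth gates. We use this idea too. Woodworth et al. (2021) identified the choice between local and minibatch steps in the convex case. Patel et al. (2022) gave non-convex lower bounds for uniform participation.

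**Comparison of Related Work.** Our corrected step is that of SVRG (Johnson & Zhang, 2013), as used in Mime and by Chayti & Karimireddy. Our anchor estimator is a form of nested variance reduction (Zhou et al., 2020). The new results are the optimal trade-off between snapshots and adversarial rounds and the two thresholds in the skew $\beta$.

## 3 The Impact of Snapshots in FL

### 3.1 Federated Learning with Snapshots

**Problem Formulation.** We seek a stationary point of $F=\frac1M\sum_{i=1}^MF_i$, starting from $x_0$ with $F(x_0)-\inf F\le\Delta$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

**Participation.** There are $R=SI$ rounds, and $q=1/I$. Rounds $0,I,2I,\dots$ are *snapshots*, in which a uniformly random set of $m$ clients participates, independently of the past. In every other round, a set $\mathcal S_r$ of $n$ clients is drawn from a law that may depend on the functions and on the whole past. We write $\bar n=qm+(1-q)n$.

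Let $\mu_r(i)=\mathbb P(i\in\mathcal S_r\mid\text{past})/|\mathcal S_r|$. Participation has *skew* at most $\beta\in(0,1]$ if, in every round,
$$\tfrac12\sum_i|\mu_r(i)-1/M|\le\beta .$$
The value $\beta=1$ imposes no restriction.

**Algorithms.** A *visit* is the participation of one client in one round. It allows $K$ stochastic gradient queries, which are the only access to the functions. In our lower bounds, a query may depend on a random seed, the identities of all participants so far, all answers from earlier rounds, and the earlier answers of the same visit. The output $\hat x$ may depend on everything observed.

### 3.2 Snapshots Alone Do Not Remove the Bias

FAST averages the participants' models after $K$ local SGD steps of size $\eta_c$. Its Theorem 1 uses Assumptions 1–3 below, together with $\eta_c\le\min\{\frac1{8LK},\frac{nq+m(1-q)}{5mnLK}\}$ and
$$q\ge\frac{(2LK\eta_c-1)G_2+2K^2\sigma_G^2}{G_1+(2LK\eta_c-1)G_2-2LK\eta_cG_3+2K^2\sigma_G^2}.\tag{1}$$
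Each $G_j$ is the largest squared norm of a client average of the summed local gradients. The average is over all clients in snapshots for $G_1$, over arbitrary cohorts for $G_2$, and over snapshot cohorts for $G_3$. For $\sigma=0$, the stated conclusion is
$$\frac1R\sum_r\mathbb E\|\nabla F(x_r)\|^2\le\frac{4\Delta}{KR\eta_c}+(120-60q)L^2K^2\eta_c^2\sigma_G^2.\tag{2}$$

**Proposition 1.** *These hypotheses do not imply (2).*

**Proof:** Take $F_1=\frac12(x-1)^2$ and $F_2=\frac12(x+1)^2$, so that $L=\sigma_G=1$. Let $\sigma=0$, $m=2$, $n=1$, $I=2$, $x_0=10$ and $\eta_c=1/(100K)$. Client 1 attends every arbitrary round.

Put $\alpha=(1-\eta_c)^K\in[0.99,1)$. The rounds alternate between $x\mapsto\alpha x$ and $x\mapsto\alpha x+1-\alpha$. Even iterates decrease to $1/(1+\alpha)>1/2$, so $|\nabla F(x_r)|^2>0.24$ for all $r$. The right side of (2) tends to $0.009$ as $R\to\infty$.

To check (1), let $\kappa=\sum_{k<K}(1-\eta_c)^k\ge0.99K$. Then $G_1=G_3=100\kappa^2$ and $G_2=(10\alpha-1)^2\kappa^2\in[77K^2,G_1]$. Hence the numerator in (1) is negative and the denominator is positive. ∎

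**Observations.** The original proof replaces negative terms by their maxima over rounds, which reverses an inequality. The example also shows that the algorithm must change, because averaging biased and unbiased rounds only dilutes the bias.

## 4 Snapshot-Anchored Federated Learning (SAFE)

### 4.1 Algorithm Description

SAFE uses snapshots to estimate the global gradient at an anchor point. Other participants only measure how the gradient changes between the anchor and the current model. For a target accuracy $\varepsilon$, set
$$K'=\lfloor K/2\rfloor,\quad s^2=\sigma^2/K',\quad h=\lceil\beta^{-2}\rceil,\quad p=1+\lfloor2\sigma^2/\varepsilon^2\rfloor,$$
$$a=1+\lfloor\beta s/\varepsilon\rfloor,\quad b=1+\lfloor\beta\sigma_G/(a\varepsilon)\rfloor,\quad \eta=1/(40L),$$
$$N=\lceil L\Delta/\varepsilon^2\rceil,\quad T=\min\{N,\,1+\lfloor\beta\delta\Delta/\varepsilon^2\rfloor\},\quad J=\lceil N/T\rceil .$$

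**Anchor estimates.** $\mathrm{Grad}(x;V)$ uses $\lceil V/m\rceil$ snapshots. Each participant averages $K'$ stochastic gradients at $x$, and the server averages the results. $\mathrm{Diff}(x,x';V)$ does the same with the difference between each participant's averages at $x$ and $x'$.

**Probes.** One type of round, snapshot or arbitrary, is designated as the *work rounds*. Let $k$ be its cohort size and $R'$ the number of such rounds. $\mathrm{Probe}(y,x)$ averages differences of stochastic gradients at $y$ and $x$, each taken on a single client. It has two modes:

- *Local mode*, used if $\beta=1$ and $p\le K'$. A probe averages $p$ differences, and one participant performs $\lfloor K'/p\rfloor$ successive steps in a round.
- *Pooled mode*, used otherwise. A probe averages $K'$ differences from every participant in $\max\{h,\lceil p/(kK')\rceil\}$ work rounds.

---

**Algorithm 1** SAFE

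1. **for** $t=0,\dots,T-1$ **do**
2. &emsp; If $ab\mid t$: $\;g_t=\mathrm{Grad}(x_t;2ha^2b^2)$. ▶ Snapshots
3. &emsp; Else if $a\mid t$: $\;g_t=g_{t-a}+\mathrm{Diff}(x_t,x_{t-a};ha^2b)$.
4. &emsp; Else, with $t'=a\lfloor t/a\rfloor$: $\;g_t=g_{t'}+\mathrm{Diff}(x_t,x_{t'};ha^2)$.
5. &emsp; Set $y_{t,0}=x_t$. For $j=0,\dots,J-1$: ▶ Work rounds
6. &emsp;&emsp; $v_{t,j}=g_t+\mathrm{Probe}(y_{t,j},x_t)$ and $y_{t,j+1}=y_{t,j}-\eta v_{t,j}$.
7. &emsp; Set $x_{t+1}=y_{t,J}$.
8. **end for**

---

The output $\hat x$ is kept by reservoir sampling: the starting point of the $l$-th step replaces it with probability $1/l$. Thus $\mathbb E\|\nabla F(\hat x)\|^2$ is the average of $\mathbb E\|\nabla F(y_{t,j})\|^2$, even if the adversary sees past coin tosses.

Two regimes are simpler. If $\varepsilon^2\ge L\Delta$, SAFE returns $x_0$. Otherwise, if $\beta\sigma_G\le\varepsilon$, it runs *without anchors*: it takes $T=1$ and $J=N$, and omits $g_0$ and the subtracted gradients.

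### 4.2 Convergence Analysis

We use the three assumptions of Li et al. (2025).

**Assumption 1 (Smoothness).** *Every $\nabla F_i$ is $L$-Lipschitz.*

**Assumption 2 (Gradient Noise).** *Given the current cohort and all earlier randomness, each stochastic gradient is unbiased and has variance at most $\sigma^2$.*

**Assumption 3 (Gradient Dissimilarity).** *$\|\nabla F_i(x)-\nabla F(x)\|\le\sigma_G$ for all $i$ and $x$.*

Let $\delta\in[0,2L]$ be a Lipschitz constant for all the maps $\nabla F_i-\nabla F$. This adds no assumption, since $\delta=2L$ is always valid. Define
$$H(k,R')=\sqrt{\frac{L\Delta\sigma^2}{kKR'}}+\min\Big\{\frac{L\Delta}{R'},\ \frac{L\Delta}{KR'}+\sqrt{\frac{L\Delta\sigma^2}{KR'}}\Big\},$$
$$W_\beta=\min_{(k,R')\in\{(m,S),\,(n,R-S)\}}\Big[H(k,R')+\mathbf 1_{\beta<1}\frac{L\Delta}{\beta^2R'}\Big],$$
$$B_\beta=\underbrace{\sqrt{\frac{\beta\delta\Delta\sigma^2}{mKS}}}_{\text{Gradient Noise}}+\underbrace{\Big(\frac{\delta\Delta\sigma_G}{mS}\Big)^{2/3}}_{\text{Client Sampling}}+\underbrace{\frac{\beta\delta\Delta}{S}}_{\text{Anchor Drift}}+\underbrace{\frac{\sigma_G^2+\sigma^2/K}{mS}}_{\text{First Anchor}}.$$
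A pair with $R'=0$ is omitted. The minimizing pair determines the work rounds.

**Theorem 1** (Convergence of SAFE for Non-convex Functions). *Let Assumptions 1–3 hold, with $K\ge2$ and $S\ge3$. Put*
$$\mathcal E_\beta=\min\big\{L\Delta,\ W_\beta+\min\{\beta^2\sigma_G^2,\ B_\beta\}\big\}.$$
*There is an absolute constant $C_0$ such that SAFE with $\varepsilon^2=C_0\mathcal E_\beta$ finishes within $R$ rounds and satisfies*
$$\mathbb E\|\nabla F(\hat x)\|^2\le100\,C_0\,\mathcal E_\beta$$
*for every population size and every participation process of skew at most $\beta$.*

Taking $\beta=1$ and $\delta=2L$ gives a guarantee under Assumptions 1–3 alone.

**Corollary 1.** *For every snapshot frequency and every participation process,*
$$\mathbb E\|\nabla F(\hat x)\|^2\lesssim\sqrt{\frac{L\Delta\sigma^2}{mKqR}}+\Big(\frac{L\Delta\sigma_G}{mqR}\Big)^{2/3}+\frac{L\Delta}{qR}+\frac{\sigma_G^2+\sigma^2/K}{mqR}.$$

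**Corollary 2.** *If $m=n$ and $q\ge\beta\delta/(2L)$, then as $R\to\infty$,*
$$\mathbb E\|\nabla F(\hat x)\|^2\lesssim\sqrt{\frac{L\Delta\sigma^2}{mKR}}+\mathcal O(R^{-2/3}).$$

Let $\mathcal M(R,M)$ be the minimax value of $\mathbb E\|\nabla F(\hat x)\|^2$. The infimum is over the algorithms of Sec. 3.1. The supremum is over all dimensions, functions, oracles and participation processes with the given parameters.

**Theorem 2** (Optimality under Unrestricted ACP). *Let $\beta=1$, $K\ge2$ and $S\ge3$. There is an absolute constant $C$ such that*
$$\mathcal M(R,M)\asymp\mathcal E_1\qquad\text{whenever}\qquad M\ge\max\{m,\ C(n+\sigma_G^2/\mathcal E_1)\}.$$

**Remark 1.** The lower bound permits client tracking, client memory and unlimited messages. With $\delta=2L$, it shows that the factor $1/\sqrt q$ in Corollary 1 cannot be removed.

### 4.3 The Critical Snapshot Frequency

Define
$$P(\vartheta)=\sqrt{\frac{\Delta\sigma^2}{KR}\Big(\frac L{\bar n}+\frac{\vartheta\,\delta}{qm}\Big)}.$$

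**Theorem 3** (Optimal Rate for Every Skew). *Fix $L,\Delta,\sigma,\sigma_G>0$, $K\ge2$, and $\delta,\beta,m,n,q$.*

*(a) For all sufficiently large $R$, $\ \sup_M\mathcal M(R,M)\asymp P(\beta)$. SAFE attains this rate.*

*(b) Fix also $M\ge\max\{m,2n,1/\beta\}$. For all sufficiently large $R$, $\ \mathcal M(R,M)\asymp P(\beta^2)$. A variant of SAFE that counts each client's visits attains this rate.*

*The implied constants are absolute. Only the threshold on $R$ depends on the fixed parameters.*

**Remark 2.** For $m=n$, the ideal rate is therefore attainable exactly when $q\gtrsim\beta\delta/L$ in case (a), and exactly when $q\gtrsim\beta^2\delta/L$ in case (b). Without information on curvature, the thresholds are $\beta$ and $\beta^2$. In contrast to (1), neither depends on $\sigma_G$.

**Remark 3.** One factor $\beta$ arises because the participation bias is $2\beta\delta$-Lipschitz, so anchors stay accurate longer. The second is available when the server knows which clients are underrepresented, because it then needs snapshots only for their share of the gradient.

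## 5 Conclusion

We replaced the conditional guarantee for FAST by one that holds at every snapshot frequency, proved it optimal under unrestricted ACP, and located the critical frequency for every skew. SAFE needs $K\ge2$ and upper bounds on the problem parameters. For $\beta<1$, we have matched only the leading term. Strongly convex objectives and empirical performance are not studied here.

## A Proof of Theorems

### A.1 Lemmas

Throughout this subsection, $\varepsilon^2<L\Delta$. All iterates have finite second moments, by induction.

**Lemma 1.** *Given the past at the start of a probe,*
$$\mathbb E\|\mathrm{Probe}(y,x)-\nabla F(y)+\nabla F(x)\|^2\le18\beta^2\delta^2\|y-x\|^2+2\varepsilon^2.$$
*Without anchors, $\mathbb E\|v_{0,j}-\nabla F(y_{0,j})\|^2\le(3\beta\sigma_G+\varepsilon)^2$.*

**Proof:** The gradient noises are martingale differences, so their contribution has second moment at most $2\sigma^2/p\le\varepsilon^2$. The remaining error is the average, over the visits used, of
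$$e_i=\nabla(F_i-F)(y)-\nabla(F_i-F)(x).$$
These vectors sum to zero over all clients and have norm at most $D=\delta\|y-x\|$.

In local mode, $\beta=1$ and the average has norm at most $D$. In pooled mode, each cohort average has conditional mean $\sum_i(\mu_r(i)-1/M)e_i$, whose norm is at most $2\beta D$. The centered cohort averages are martingale differences over at least $h$ rounds, so their mean has second moment at most $\beta^2D^2$.

By Minkowski's inequality, the total error has $L^2$ norm at most $3\beta D+\varepsilon$. Without anchors, the same argument applies with $e_i=\nabla(F_i-F)(y)$ and $D=\sigma_G$. ∎

**Lemma 2.** *The anchor estimates satisfy*
$$\sum_{t<T}\mathbb E\|g_t-\nabla F(x_t)\|^2\le5T\varepsilon^2+2\beta^2\delta^2\sum_{t<T}\mathbb E\|x_{t+1}-x_t\|^2.\tag{3}$$

**Proof:** Given the past, Grad and Diff are unbiased. Their variances are at most $(\sigma_G^2+s^2)/V$ and $(\delta^2\|x-x'\|^2+2s^2)/V$, respectively. In particular, the errors of different calls are orthogonal.

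Each $g_t$ is a sum of one call from line 2, fewer than $b$ calls from line 3, and at most one call from line 4. Since $\beta s\le a\varepsilon$ and $\beta\sigma_G\le ab\varepsilon$, the terms without $\delta$ contribute at most $\varepsilon^2+2\varepsilon^2+2\varepsilon^2$ for each $t$.

For the other terms, let $D_l=\beta^2\delta^2\mathbb E\|x_l-x_{l-1}\|^2$ and use Cauchy–Schwarz. A line 3 call at time $t$ contributes at most $\frac1{ab}\sum_{t-a<l\le t}D_l$ to each of at most $ab$ estimates, and these index ranges are disjoint. A line 4 call contributes at most $\frac1a\sum_{t'<l\le t}D_l$ to one estimate, and each $l$ occurs in fewer than $a$ such calls. The total is at most $2\sum_lD_l$. ∎

**Lemma 3.** *For any anchor estimates satisfying (3), lines 5–7 give $\mathbb E\|\nabla F(\hat x)\|^2\le94\varepsilon^2$.*

**Proof:** Smoothness and $L\eta\le1/2$ give the standard inequality
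$$F(y-\eta v)\le F(y)-\tfrac\eta2\|\nabla F(y)\|^2-\tfrac\eta4\|v\|^2+\tfrac\eta2\|v-\nabla F(y)\|^2.$$
Let $Z=\sum_{t,j}\mathbb E\|v_{t,j}\|^2$. Summing over all steps,
$$\sum_{t,j}\mathbb E\|\nabla F(y_{t,j})\|^2\le80L\Delta-\frac Z2+\sum_{t,j}\mathbb E\|v_{t,j}-\nabla F(y_{t,j})\|^2.\tag{4}$$
For $j\le J$ we have $\|y_{t,j}-x_t\|^2\le\eta^2J\sum_{l<J}\|v_{t,l}\|^2$. By Lemma 1 and (3), the last sum in (4) is thus at most
$$14TJ\varepsilon^2+40(\beta\delta\eta J)^2Z.$$

We claim that $\beta\delta J\le4L$. If $T=N$, this holds because $J=1$. Otherwise $T>\beta\delta\Delta/\varepsilon^2$, and it follows from $J\le2N/T\le4L\Delta/(\varepsilon^2T)$. Hence $40(\beta\delta\eta J)^2\le0.4$, and the terms in $Z$ can be dropped. Dividing by $TJ\ge L\Delta/\varepsilon^2$ finishes the proof. ∎

### A.2 Proof of Theorem 1

If $\varepsilon^2\ge L\Delta$, then $\|\nabla F(x_0)\|^2\le2L\Delta\le2\varepsilon^2$. Assume from now on that $\varepsilon^2<L\Delta$. Taking $C_0\ge1$, this implies $\varepsilon^2\ge C_0W_\beta$.

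**Accuracy.** With anchors, apply Lemmas 2 and 3. Without anchors, (4) and Lemma 1 give the bound $80\varepsilon^2+16\varepsilon^2$.

**Number of rounds.** A *period* consists of $I$ consecutive rounds beginning with a snapshot. It contains $R'/S$ work rounds. Start each anchor estimate and each inner loop in a new period.

Let $\omega$ be the number of work rounds per probe, and let $V_{\rm tot}$ be the sum of the arguments $V$ in lines 2–4. Since $TJ\le2N$, the number of periods used is at most
$$2T+V_{\rm tot}/m+2N\omega S/R'.\tag{5}$$

In local mode, $\omega=1/\lfloor K'/p\rfloor\le\min\{1,2p/K'\}$. In pooled mode, $\omega\le h+2+2\sigma^2/(kK'\varepsilon^2)$, and for $\beta=1$ this mode is used only when $p>K'$. In every case,
$$\omega\lesssim\frac{\sigma^2}{kK\varepsilon^2}+\min\Big\{1,\frac{1+\sigma^2/\varepsilon^2}K\Big\}+\frac{\mathbf 1_{\beta<1}}{\beta^2}.$$
Together with $\varepsilon^2\ge C_0W_\beta$, this gives $N\omega\lesssim R'/C_0$.

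Without anchors, $T=1$ and $V_{\rm tot}=0$. With anchors, $\varepsilon<\beta\sigma_G$, which forces $\varepsilon^2\ge C_0B_\beta$ and hence $T\le1+S/C_0$. Lines 2, 3 and 4 are executed at most $1+T/(ab)$, $T/a$ and $T$ times. Using $a\le1+\beta s/\varepsilon$, $ab\le a+\beta\sigma_G/\varepsilon$ and $1<\beta\sigma_G/\varepsilon$, we obtain
$$V_{\rm tot}\le h(2a^2b^2+3Tab+Ta^2)\lesssim\frac{\sigma_G^2+s^2}{\varepsilon^2}+\frac{\delta\Delta\sigma_G}{\varepsilon^3}+\frac{\beta\delta\Delta s^2}{\varepsilon^4}\lesssim\frac{mS}{C_0}.$$

Thus (5) is at most $2+\mathcal O(S/C_0)$. For a large absolute $C_0$ and $S\ge3$, this is at most $S$. ∎

### A.3 Proof of Theorem 2

Theorem 1 gives the upper bound. For the lower bound, $T$ now denotes the length of a chain, and $x_0=0$.

**The chain.** Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Since $\psi\ge0$ and $\psi''$ is bounded, $(\psi')^2\lesssim\psi$. Fix also a smooth nondecreasing $\varphi$ that vanishes on $(-\infty,\frac18]$, is constant on $[1,\infty)$, and satisfies $\varphi'\ge1+2\psi'$ on $[\frac14,\frac12]$.

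On $\mathbb R^d$, let $\rho(v)=v/\sqrt{1+\|v\|^2}$. Its first two derivatives are bounded independently of $d$. For unit vectors $u=(u_1,\dots,u_T)$ and $x=(x^1,\dots,x^T)\in(\mathbb R^d)^T$, put
$$z_j=\langle u_j,\rho(x^j)\rangle,\qquad\psi_j=\psi(z_j),\qquad\psi_0=1,\qquad\chi_j=\psi_{j-1}\prod_{l\ge j}(1-\psi_l).$$
For $\theta\in(\mathbb R^d)^T$, write $|\theta|=\max_j\|\theta_j\|$ and define
$$\Psi_\theta(x)=\sum_j\chi_j\langle\theta_j,\rho(x^j)\rangle,\qquad\Phi_\theta(x)=\sum_j\Big[\tfrac12(\|x^j\|-1)_+^2-\varphi(z_j)\Big]-\Psi_\theta(x).$$
Note that $\Psi_\theta$ is linear in $\theta$.

**Lemma 4.**

*(a) $\|\nabla\Psi_\theta\|$ and $\|\nabla^2\Psi_\theta\|$ are $\lesssim|\theta|$. The function $\Phi_\theta$ is $\mathcal O(1+|\theta|)$-smooth, and $\Phi_\theta(0)-\inf\Phi_\theta\lesssim T+|\theta|$.*

*(b) If $z_T\le\frac18$, then $\|\nabla\Phi_u(x)\|\ge c_1$ for an absolute constant $c_1>0$.*

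*(c) Define $\Phi^{(j)}_\theta$ by replacing $z_l$ with $0$ for all $l\ge j$. It depends only on $u_1,\dots,u_{j-1}$ and $\theta_1,\dots,\theta_j$. If $z_l\le\frac18$ for all $l\ge j$, then $\nabla\Phi^{(j)}_\theta(x)=\nabla\Phi_\theta(x)$.*

**Proof:** (a) Write $\Psi_\theta=f(z,y)$, where $y_j=\langle\theta_j,\rho(x^j)\rangle$ and $f=\sum_j\chi_jy_j$. Consider independent trials with success probabilities $\psi_1,\dots,\psi_T$. Let $j^*$ be the last success, or $0$ if there is none. Then $f=\mathbb E\,y_{j^*+1}$, with $y_{T+1}=0$.

The function $f$ is affine in each $\psi_k$, and trial $k$ matters only when all later trials fail. Therefore, for $k<k'$,
$$\Big|\frac{\partial f}{\partial\psi_k}\Big|\le2\|y\|_\infty\prod_{l>k}(1-\psi_l),\qquad\Big|\frac{\partial^2f}{\partial\psi_k\partial\psi_{k'}}\Big|\le2\|y\|_\infty\prod_{l>k,\,l\ne k'}(1-\psi_l).$$
Summing over the possible last success, or last two successes, gives
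$$\sum_k\psi_k\prod_{l>k}(1-\psi_l)\le1,\qquad\sum_{k<k'}\psi_k\psi_{k'}\prod_{l>k,\,l\ne k'}(1-\psi_l)\le1.$$
Since $(\psi')^2\lesssim\psi$, both $\|\nabla_zf\|$ and the Frobenius norm of the off-diagonal part of $\nabla_z^2f$ are $\lesssim\|y\|_\infty$. The diagonal entries are also $\lesssim\|y\|_\infty$.

As $f$ is linear in $y$, the bound on $\nabla_zf$ bounds the mixed Hessian block in operator norm. Moreover, $\|\nabla_yf\|\le1$. For $|\theta|=1$, the map $x\mapsto(z,y)$ acts block by block and has bounded first and second derivatives. The chain rule and homogeneity now give the bounds on $\Psi_\theta$. The remaining claims hold because the other part of $\Phi_\theta$ is separable, $\varphi$ is bounded, and $|\Psi_\theta|\le|\theta|$.

(b) For $\theta=u$ we have $y=z$, and block $j$ of the gradient is
$$(\|x^j\|-1)_+\frac{x^j}{\|x^j\|}-\alpha_j\,D\rho(x^j)u_j,\qquad\alpha_j=\varphi'(z_j)+\chi_j+\partial_{z_j}f.\tag{6}$$
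Here $|\partial_{z_j}f|\le2\psi'(z_j)$, so $\alpha_j$ is bounded by an absolute constant.

There is an index $j$ with $z_j\le\frac12$ and $\alpha_j\ge1$. If some $z_j$ lies in $[\frac14,\frac12]$, take that index. Otherwise every $\psi_l$ is $0$ or $1$, and $\psi_T=0$. Then take the index following the last $l\ge0$ with $\psi_l=1$, for which $\chi_j=1$.

For this $j$, the vector (6) is nonzero. Indeed, $D\rho(x^j)$ is positive definite and maps $x^j$ to a multiple of itself. So (6) can vanish only if $\|x^j\|>1$ and $u_j=x^j/\|x^j\|$. This would give $z_j>1/\sqrt2$, a contradiction.

By rotation, we may place $x^j$ and $u_j$ in a fixed plane. The norm of (6) is continuous in $(x^j,u_j,\alpha_j)$ and tends to infinity uniformly as $\|x^j\|\to\infty$. The constraints are closed, so compactness gives an absolute positive lower bound.

(c) The functions $\psi,\varphi$ and their derivatives vanish on $(-\infty,\frac18]$. For $l>j$, the weight $\chi_l$ contains the factor $\psi_{l-1}$, which the replacement sets to zero. ∎

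**Scaling.** Give client $i$ a parameter $\theta_i$ with $|\theta_i|\le\Gamma$, where $\Gamma\ge1$. Suppose that the mean $\bar\theta$ has $|\bar\theta-u|$ below a small absolute constant. For a large absolute $C_1$ and a parameter $\Lambda>0$, set
$$\ell=\frac{C_1\varepsilon\Gamma}\Lambda,\qquad T=\Big\lfloor\frac{\Lambda\Delta}{C_1^2\varepsilon^2\Gamma}\Big\rfloor,\qquad\tau=\frac\sigma{C_1\varepsilon},\qquad F_i(x)=\varepsilon\ell\,\Phi_{\theta_i}(x/\ell).$$
A query returns $\varepsilon\nabla\Phi_{\theta_i+\tau\xi}(x/\ell)$, where $\xi$ has fresh independent $\mathcal N(0,I_d/d)$ blocks.

For $d\ge\log T$, we have $\mathbb E|\xi|^2\lesssim1$. Lemma 4 then gives the following:

- Assumption 2 holds, and the initial gap is at most $\Delta$.
- Both $F_i$ and $F_i-F$ are $\Lambda$-smooth.
- The gradient dissimilarity is at most $C_1\varepsilon\Gamma$.
- $\|\nabla F(x)\|\ge c_1\varepsilon/2$ whenever $z_T(x/\ell)\le\frac18$.

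**Hiding the chain.** Draw the $u_j$ independently and uniformly from the unit sphere. A *slot* is a position at which a query can be made, and the output counts as a final slot. Let $Q$ be the number of slots. Slot $e'$ *precedes* $e$ if it lies in an earlier round, or earlier in the same visit. Let $\theta^e=\theta_i+\tau\xi$ be the parameter used to answer slot $e$.

We condition on the algorithm's seed and the participants' identities. Wherever we apply the next lemma, the families $(u_l,(\theta^e_l)_e)$ are then independent over $l$.

**Lemma 5.** *Give each slot a fixed level in $\{1,\dots,T\}$, nondecreasing along precedence. For a slot of level $j$, let $Y$ collect the vectors $\theta_j^{e'}$ of its predecessors of level $j$. Suppose that, for every slot, the law $P_v$ of $Y$ given $u_j=v$ satisfies*
$$\mathbb E_{P_0}(dP_v/dP_0)^2\le e^{d/256}\tag{7}$$
*for some law $P_0$ not depending on $v$. Then $z_T(\hat x/\ell)\le\frac18$ with probability at least $1-QTe^{-d/512}$.*

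**Proof:** Consider a modified run in which slots of level $j$ are answered using $\Phi^{(j)}$. Fix a slot of level $j$ and an index $l\ge j$. By Lemma 4(c), its query point depends on family $l$ only through $Y$ if $l=j$, and not at all if $l>j$.

If $Y$ is instead drawn from $P_0$, the point is independent of $u_l$. The spherical cap bound $\mathbb P(\langle u_l,v\rangle>t)\le e^{-dt^2/2}$, valid for $\|v\|\le1$, then gives $\mathbb P(z_l>\frac18)\le e^{-d/128}$. By Cauchy–Schwarz and (7), the probability in the modified run is at most $e^{-d/512}$.

Take a union bound over slots and indices. Outside these events, Lemma 4(c) and induction show that the modified and true runs coincide. ∎

**Gaussian populations.** Call a fixed fraction $\nu$ of the clients *informative*. Give them $\theta_i=(u+\gamma w_i)/\nu$, where all blocks of all $w_i$ are independent $\mathcal N(0,I_d/d)$. Give the other clients $\theta_i=0$. If $\nu<1$, arbitrary cohorts are uniform among the latter clients. If $\nu=1$, they are uniform among all clients.

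With probability tending to one as $d\to\infty$, we may take $\Gamma=(1+2\gamma)/\nu$, and $|\bar\theta-u|\le2\gamma/\sqrt{\nu M}$.

Let $P_0$ be the law obtained by setting $u_j=0$. For $k$ queries to one informative client, the rescaled sample mean is sufficient and has law $\mathcal N(u_j,(\gamma^2+\nu^2\tau^2/k)I_d/d)$. This client therefore contributes the factor $\exp\big(d/(\gamma^2+\nu^2\tau^2/k)\big)$ to the left side of (7). The exponent is subadditive in $k$. Hence each informative visit costs a factor of at most $e^{d\pi}$, where
$$\pi=1/(\gamma^2+\nu^2\tau^2/K).$$

**Choosing levels.** Start at level 1, and let $U$ be the number of raises.

*Rule 1, for $\pi\le1/512$.* Raise the level at the end of a round once the number of informative visits since the last raise exceeds $1/(512\pi)$. A slot's predecessors at its own level involve at most $1/(512\pi)+1$ informative visits, so (7) holds. If round $r$ has $k_r$ informative visits, then
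$$U\le\sum_r\min\{1,512\pi k_r\}.\tag{8}$$

*Rule 2, for $\nu=1$, $\gamma=0$ and $\tau^2<512K$.* Raise the level after every $k_0=1+\lfloor\tau^2/256\rfloor$ local queries and at the end of each round. A slot has at most $k_0-1$ predecessors at its own level, so (7) holds. Since $k_0\le3K$, we have $U\lesssim RK/(1+\tau^2)$.

It now suffices to verify that the instance is admissible, that $T\ge2$, and that $U\le T/2$. For large $d$, admissibility and the conclusion of Lemma 5 then hold together with probability at least $1/2$. By averaging, some fixed admissible instance has $\mathbb E\|\nabla F(\hat x)\|^2\gtrsim\varepsilon^2$. Below, $c$ is a sufficiently small absolute constant.

**Case 1: the term $W_1$.** Take $\varepsilon^2=c\min\{L\Delta,W_1\}$, $\nu=1$, $\gamma=0$ and $\Lambda=L$. All clients are identical, and $T\asymp L\Delta/\varepsilon^2\ge1/c$. For each type of round,
$$\frac{\varepsilon^2}c\le\frac{L\Delta}{R'}+\sqrt{\frac{L\Delta\sigma^2}{kKR'}}\qquad\text{and}\qquad\frac{\varepsilon^2}c\le\frac{L\Delta}{KR'}+2\sqrt{\frac{L\Delta\sigma^2}{KR'}}.$$
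The first inequality gives $R'\min\{1,kK/\tau^2\}\lesssim cT$. The second gives $R'K/(1+\tau^2)\lesssim cT$. Whichever rule applies, $U\le T/2$. Thus, for every $M$, $\beta$, $\delta$ and $\sigma_G$,
$$\mathcal M(R,M)\gtrsim\min\{L\Delta,W_1\}.\tag{9}$$

This proves the theorem if $W_1\ge\mathcal E_1/5$. Otherwise, both $\sigma_G^2$ and the largest term of $B_1$ are at least $\mathcal E_1/5$. In the remaining cases, take
$$\varepsilon^2=c\,\mathcal E_1,\qquad\nu=\lfloor M/2\rfloor/M\ge\tfrac13,\qquad\Lambda=\delta/2\le L.$$
We use either $\gamma=23$ or $\gamma=\gamma_*:=\sigma_G/(9C_1\varepsilon)$, where $\gamma_*\ge23$ because $c$ is small. Both choices give $C_1\varepsilon\Gamma\le\sigma_G$ and $\pi\le1/512$. The hypothesis on $M$ makes $|\bar\theta-u|$ small enough. Only snapshots contain informative visits.

**Case 2: the first-anchor term is largest.** Use a single block with $\gamma=\gamma_*$. Replace the chain by
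$$F_i(x)=\tfrac L2\|x\|^2-\varepsilon\langle\theta_i,x\rangle,$$
with answers $Lx-\varepsilon(\theta_i+\tau\xi)$. This instance is admissible for every $\delta$, since the Hessians agree and the gap is at most $2\varepsilon^2/L\le\Delta$.

We have $mS\pi\lesssim mS\varepsilon^2/(\sigma_G^2+\sigma^2/K)\lesssim c$. So all the data together satisfy (7). The change of measure in Lemma 5 gives $\langle u,\hat x\rangle\le\|\hat x\|/8$ with probability tending to one. On that event,
$$\|\nabla F(\hat x)\|\ge\|L\hat x-\varepsilon u\|-\varepsilon\|\bar\theta-u\|\ge\varepsilon/2.$$

**Case 3: the gradient-noise or anchor-drift term is largest.** The gradient-noise term is the geometric mean of $\delta\Delta$ and $\sigma^2/(mKS)$. If it is largest, it is at least the latter quantity and hence at most $\delta\Delta$. The anchor-drift term is always at most $\delta\Delta$.

With $\gamma=23$, we therefore have $T\asymp\delta\Delta/\varepsilon^2\gtrsim1/c$. By (8),
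$$U\lesssim S\min\{1,mK\varepsilon^2/\sigma^2\}\lesssim cT.$$

**Case 4: the client-sampling term is largest.** This term equals $[(\delta\Delta/\sigma_G)^2]^{1/3}[\sigma_G^2/(mS)]^{2/3}$ and is at least $\sigma_G^2/(mS)$. Hence it is at most $(\delta\Delta/\sigma_G)^2$.

With $\gamma=\gamma_*$, we have $T\asymp\delta\Delta/(\varepsilon\sigma_G)\gtrsim c^{-1/2}$. By (8),
$$U\lesssim mS\varepsilon^2/\sigma_G^2\lesssim c^{3/2}T.$$

In every case, $\mathcal M(R,M)\gtrsim\mathcal E_1$. ∎

### A.4 Proof of Theorem 3

For large $R$, (9) gives the lower bound $\sqrt{L\Delta\sigma^2/(K\bar nR)}$ in both parts. In the lower bounds below, it therefore suffices to obtain the term containing $\delta$, and we may assume $\delta>0$.

**Upper bound in (a).** One type of round has $kR'\ge\bar nR/2$. Hence $\mathcal E_\beta\lesssim P(\beta)+\mathcal O(R^{-2/3})$, uniformly in $M$, and Theorem 1 applies.

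**Lower bound in (a).** Take $\varepsilon^4=c\beta\delta\Delta\sigma^2/(mKS)$, $\nu=\beta/4$, $\Gamma=1/\nu$ and $\Lambda=\delta/2$. For large $R$, we have $T\asymp\beta\delta\Delta/\varepsilon^2$, $T\ge2$ and $C_1\varepsilon\Gamma\le\sigma_G$. Set $d=\lceil512\log(10QT)\rceil=\mathcal O(\log R)$.

Each link now has its own informative clients. Let $\theta_{i,j}=\zeta_{ij}u_j/\nu$, where the labels $\zeta_{ij}$ are independent Bernoulli$(\nu)$ variables. Define levels by Rule 1 with $\pi=2K/\tau^2$, counting every snapshot visit and no other visit. These levels are deterministic, $\pi\le1/512$ for large $R$, and (8) gives $U\lesssim mSK/\tau^2\lesssim cT$. In an arbitrary round of level $j$, draw the cohort uniformly from $\{i:\zeta_{ij}=0\}$.

Fix $R$ and let $M\to\infty$. The frequency of each label tends to $\nu$ in probability. So, with probability tending to one, $|\bar\theta-u|$ is small and the skew is at most $\beta$.

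Generate all cohorts by drawing uniform indices and rejecting ineligible ones. Until an index repeats, this process agrees with an ideal process in which every draw receives fresh labels. The probability of a repeat tends to zero, so it suffices to analyze the ideal process. There, identities carry no information and the families are independent over links.

It remains to verify (7), with $P_0$ the law of pure noise. At level $j$, arbitrary visits have pure noise in block $j$. Snapshot visits are independent, and each carries the shift $u_j/\nu$ with probability $\nu$. The likelihood ratio of all or part of such a visit has second moment at most
$$1+\nu^2\big(e^{dK/(\nu^2\tau^2)}-1\big)\le1+2dK/\tau^2\le e^{d\pi}.$$
The first inequality uses $dK\le\nu^2\tau^2$, which holds for large $R$ because $\tau^2$ grows like $\sqrt R$. Thus (7) holds. Lemma 5 and averaging give $\mathcal M(R,M)\gtrsim\varepsilon^2$ for large $M$.

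**Lower bound in (b).** Use the Gaussian population with $\gamma=0$, $\Lambda=\delta/2$ and
$$\nu=\lfloor\min\{\beta,\tfrac12\}M\rfloor/M\in[\beta/4,\beta].$$
Its skew is $\nu$. Take $\varepsilon^4=c\beta^2\delta\Delta\sigma^2/(mKS)$. For large $R$, the instance is admissible, $T\asymp\nu\delta\Delta/\varepsilon^2$ is at least $2$, and $\pi=K/(\nu^2\tau^2)\le1/512$.

By Markov's inequality, there are at most $4\nu mS$ informative visits with probability at least $3/4$. Conditionally on any such sequence of cohorts, (8) gives
$$U\lesssim mSK/(\nu\tau^2)\lesssim cT.$$
Lemma 5 with large $d$, followed by averaging, gives $\mathcal M(R,M)\gtrsim\varepsilon^2$.

**Upper bound in (b).** Return to the notation of Sec. 4.1, with $\varepsilon^2=C_0P(\beta^2)$. Choose work rounds with $kR'\ge\bar nR/2$. For large $R$, we have $\varepsilon^2<L\Delta$ and $\varepsilon<\beta\sigma_G$. Put
$$N_0=\lceil s^2/(M\varepsilon^2)\rceil,\qquad N_1=\lceil\beta N_0\rceil.$$
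Replace lines 2–4 by a weighted sum of the participants' $K'$-sample gradient averages at $x_t$, collected in three stages:

1. Use all rounds of $\lceil MN_0/(I\bar n)\rceil$ periods. Give each of a client's first $N_0$ visits weight $1/(MN_0)$. If client $i$ makes $n_i$ visits, define its deficit as $\kappa_i=(1-n_i/N_0)_+$.
2. Use the next $\lceil2MN_1/m\rceil$ snapshots. Give each of client $i$'s first $N_1$ visits weight $\kappa_i/(MN_1)$.
3. If the weights sum to less than one, give the remainder to one visit in one further period.

Stage 1 has $V=MN_0(1+o(1))$ visits, with $V\ge MN_0$. Let $\tilde n_i=\sum_r|\mathcal S_r|\mu_r(i)$, summed over its rounds. The skew bound gives $\sum_i(N_0-\tilde n_i)_+\le\beta V$. Also, $n_i-\tilde n_i$ is a sum of martingale differences with total variance at most $V$. Therefore, for large $R$,
$$\mathbb E\,\frac1M\sum_i\kappa_i\le\frac{\beta V+M\sqrt V}{MN_0}\le2\beta.$$

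Every weight is determined before the noise it multiplies is drawn. The noise from stages 1 and 2 thus has second moment at most
$$\frac{s^2}{MN_0}+\frac{2\beta s^2}{MN_1}\le3\varepsilon^2.$$

By a Chernoff bound, every client makes at least $N_1$ visits in stage 2, except with probability at most $Me^{-N_1/4}=o(\varepsilon^2)$. When they all do, each client has total weight exactly $1/M$. On the exceptional event, the weights still sum to one, so the systematic error is at most $\sigma_G$ and stage 3 adds variance at most $s^2$. Hence $\mathbb E\|g_t-\nabla F(x_t)\|^2\le5\varepsilon^2$ for large $R$. Lemma 3 now gives $\mathbb E\|\nabla F(\hat x)\|^2\le94\varepsilon^2$.

Finally, use $T\le N$ for stage 1, $T\le1+\beta\delta\Delta/\varepsilon^2$ for stage 2, and the bound on $\omega$ from Sec. A.2 for the inner loops. The total number of periods is
$$\lesssim\frac{L\Delta\sigma^2}{KI\bar n\,\varepsilon^4}+\frac{\beta^2\delta\Delta\sigma^2}{mK\varepsilon^4}+\mathcal O(\varepsilon^{-2})=\frac S{C_0^2}+\mathcal O(\sqrt R).$$
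For a large absolute $C_0$ and all sufficiently large $R$, the method therefore fits within $S$ periods. ∎
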